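# Semi-smooth Newton methods for optimal control of the dynamical Lamé system: the exact damping condition for superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic problems with pointwise control bounds are studied for the dynamical Lamé system on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. The material has a viscosity $\rho\ge0$ and a locally integrable, completely monotone relaxation kernel $\kappa$. For Dirichlet boundary control, superlinear convergence of the semi-smooth Newton method was known under strong damping ($\rho>0$, $\kappa=0$). We prove that local superlinear convergence holds for all desired states and all square integrable bounds if and only if $\rho>0$ or $\kappa'(0+)=-\infty$. This includes kernels for which the usual $L^r$-smoothing assumption is false. If the condition fails, in particular without damping, we construct bounded, non-constant bounds for which convergence is only linear from starting points arbitrarily close to the solution. Distributed and Neumann control need no damping condition. With a known line search, the convergence results are global.

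*2020 Mathematics Subject Classification.* 49M15, 49J20, 74B05, 74D05.

*Key words and phrases.* Optimal control, dynamical Lamé system, viscoelastic damping, control constraints, semi-smooth Newton methods.

## 1. Introduction

We determine how much damping the dynamical Lamé system needs for the semi-smooth Newton method to converge superlinearly for all data of the problem

$$
\text{Minimize }\ \tfrac12\|y-y_d\|_Y^2+\tfrac\alpha2\|u\|_U^2\quad\text{subject to}\quad y=S(u),\quad u_a\le u\le u_b. \tag{1.1}
$$

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with outer normal $\mathbf n$, and put $I=(0,T)$, $Q=I\times\Omega$, $\Sigma=I\times\partial\Omega$. The control space is $U=L^2(I\times\omega)^d$, where $\omega=\Omega$ for distributed control and $\omega=\partial\Omega$ for boundary control. The state space $Y=L^2(Q)^d$ may carry any equivalent Hilbert norm. The data are $\alpha>0$, $y_d\in Y$, and $u_a,u_b\in U$ with $u_a\le u_b$ componentwise.

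For constants $\lambda,\mu>0$ and $\rho\ge0$, set

$$
\sigma(y)=\lambda(\operatorname{div}y)\,\mathrm{Id}+\mu(\nabla y+\nabla y^T),\qquad
\mathcal My(t)=y(t)+\rho y_t(t)+\int_0^t\kappa(t-t')y_t(t')\,dt'.
$$

The kernel $\kappa$ is completely monotone on $(0,\infty)$ and integrable near zero. The choice $\kappa=0$ is allowed. The state solves

$$
y_{tt}-\operatorname{div}\sigma(\mathcal My)=f+\mathcal Bu\ \text{ in }Q,\qquad y(0)=y_0,\quad y_t(0)=y_1, \tag{1.2}
$$

with one of the following control actions:

$$\mathcal Bu=u,\qquad y=0\ \text{ on }\Sigma\qquad\text{(distributed)},\tag{1.3}$$

$$\mathcal Bu=0,\qquad \sigma(\mathcal My)\mathbf n=u\ \text{ on }\Sigma\qquad\text{(Neumann)},\tag{1.4}$$

$$\mathcal Bu=0,\qquad y=u\ \text{ on }\Sigma\qquad\text{(Dirichlet)}.\tag{1.5}$$

Thus $S(u)=\mathcal Tu+\bar y$ with a linear operator $\mathcal T$. Of $f,y_0,y_1$ we require only that the uncontrolled state $\bar y$ belongs to $Y$.

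Kröner [11, Theorems 4.1–4.3] proved local superlinear convergence for $\kappa=0$, $C^2$-domains in dimension two or three, and bounds in $L^r$, $r>2$. His results cover distributed and Neumann control with $\rho=0$, and Dirichlet control with $\rho>0$. They extend the work of Kröner, Kunisch and Vexler [12] on the wave equation. The proofs rest on the smoothing property

$$
\mathcal T^*\mathcal T\in\mathcal L\big(U,L^r(I\times\omega)^d\big)\quad\text{for some }r>2, \tag{1.6}
$$

which supplies the norm gap required in [8, 16]. For undamped Dirichlet control, (1.6) is known to fail when $d=1$, and the iteration counts in [11, Table 5] grow under mesh refinement. Neither observation decides whether the method converges superlinearly.

Our main result, Theorem 4.2, states that for Dirichlet control the method converges superlinearly for all $y_d,u_a,u_b$ exactly when

$$
\rho>0\qquad\text{or}\qquad \kappa'(0+)=-\infty. \tag{D}
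$$

Sufficiency extends [11, Theorem 4.3] to much weaker damping, to Lipschitz domains and to $L^2$-bounds. It cannot be obtained by verifying (1.6), because (1.6) can fail under (D) (Proposition 4.4).

Necessity holds for every $\Omega$, $T$ and $\alpha$. In particular, the conclusion of [11, Theorem 4.3] is false for the undamped system. The bounds in our counterexample depend on time and space, and $u_b-u_a$ is not bounded away from zero. We do not decide whether the same failure occurs with constant bounds.

The proof shows that $\mathcal T$ is compact under (D). Without (D), the operator $\mathcal T$ still suppresses oscillations of the control in space, but not oscillations in time. We use this difference to construct infinitely many sets on which the Newton method corrects the active constraint one set at a time.

Several ingredients come from earlier work. The line search is that of Hinze and Vierling [9]. D. Wachsmuth [18] proved its transition to superlinear convergence under a semismoothness hypothesis, which he verifies through a norm gap. Global rates for a related method are given in [1], where superlinear convergence also presupposes semismoothness. Replacing the norm gap by compactness is a short step, and compactness has been used to obtain Newton differentiability in [5]. Loss of superlinear convergence for obstacle and Signorini problems is examined in [14].

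Condition (D) is familiar in viscoelasticity as the condition under which jumps do not propagate [7, 10, 15]. Our boundary estimates use the Rellich multiplier, as do the hidden regularity results [4, 13] and the theory of elastostatics on Lipschitz domains [6]. To our knowledge, the equivalence of (D) with superlinear convergence and the construction of the linearly convergent iterates are new.

Section 2 gives conditions for superlinear convergence and for its failure in an abstract setting. Section 3 establishes the required properties of the Lamé system. Section 4 combines them for the three control problems.

## 2. Semi-smooth Newton method for a general control problem

In this section $\mathcal T\in\mathcal L(U,Y)$ is arbitrary. We identify $U$ with the scalar space $L^2(X)$, where $X=I\times\omega\times\{1,\dots,d\}$, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for its norm and inner product. Sets are measurable, $|E|$ is the measure of $E$, and pointwise statements hold almost everywhere. Superlinear convergence means $\|u_{k+1}-u^*\|=o(\|u_k-u^*\|)$.

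Let $P$ be the pointwise projection onto $[u_a,u_b]$, and put

$$
\xi(u)=y_d-S(u),\qquad z(u)=\alpha^{-1}\mathcal T^*\xi(u),\qquad B=\alpha^{-1}\mathcal T^*\mathcal T,\qquad b=\|B\|.
$$

The unique solution $u^*$ of (1.1) is characterized by $\mathcal F(u^*)=0$, where $\mathcal F(u)=u-P(z(u))$. Let $\chi_u$ be the indicator function of $\{u_a\le z(u)\le u_b\}$. The semi-smooth Newton method of [11] is

$$
u_{k+1}=N(u_k),\qquad N(u)=u-G(u)^{-1}\mathcal F(u),\qquad G(u)=\mathrm{id}+\chi_uB. \tag{2.1}
$$

The first lemma is standard; compare [11, Lemma 2.6].

**Lemma 2.1.** *The operator $G(u)$ is invertible, with $\|G(u)^{-1}\|\le1+b$. On $\{\chi_u=0\}$ we have $N(u)=P(z(u))$.*

*Proof.* Write $\chi=\chi_u$. Then $G(u)=(\mathrm{id}+\chi B(1-\chi))(\mathrm{id}+\chi B\chi)$. The first factor has the inverse $\mathrm{id}-\chi B(1-\chi)$. The second is self-adjoint and bounded below by $\mathrm{id}$. The last assertion follows from $G(u)N(u)=\chi Bu+P(z(u))$. ∎

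For globalization we use the dual functional from [9, 18],

$$
\Phi(\xi)=\tfrac12\|\xi\|_Y^2-(\xi,y_d-\bar y)_Y+\alpha\int_X\Pi(\alpha^{-1}\mathcal T^*\xi),
$$

where $\Pi$ is the pointwise primitive of $P$ with $\Pi(0)=0$. This functional is strongly convex with modulus one, and its gradient has Lipschitz constant $1+b$. Since $\nabla\Phi(\xi(u))=-\mathcal T\mathcal F(u)$, its minimizer is $\xi^*=\xi(u^*)$.

Set $\xi_k=\xi(u_k)$ and $p_k=\xi(N(u_k))-\xi_k$. The globalized method is

$$
u_{k+1}=u_k+t_k(N(u_k)-u_k), \tag{2.2}
$$

where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$
\Phi(\xi_k+tp_k)\le\Phi(\xi_k)+\tfrac t4(\nabla\Phi(\xi_k),p_k)_Y. \tag{2.3}
$$

The operator $H_u=\mathrm{id}+\alpha^{-1}\mathcal T\chi_u\mathcal T^*$ satisfies $H_u\mathcal T=\mathcal TG(u)$. Hence

$$
H_{u_k}p_k=-\nabla\Phi(\xi_k),\qquad \mathrm{id}\le H_u\le(1+b)\,\mathrm{id}. \tag{2.4}
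$$

### 2.1. Superlinear convergence

Put $z^*=z(u^*)$. For $x\in X$, let $g(x)\in(0,\infty]$ be the distance from $z^*(x)$ to the set $\{u_a(x),u_b(x)\}\setminus\{z^*(x)\}$.

**Lemma 2.2.** *For $u\in U$, let $\eta=\xi(u)-\xi^*$, $w=z(u)-z^*$ and $R(u)=\|w1_{\{|w|\ge g\}}\|$. Then*

$$
\|N(u)-u^*\|\le(1+b)R(u),\qquad
\big|\Phi(\xi(u))-\Phi(\xi^*)-\tfrac12(H_u\eta,\eta)_Y\big|\le\tfrac\alpha2R(u)^2.
$$

*If $\mathcal T$ is compact, then $R(u)=o(\|\eta\|_Y)$ as $\eta\to0$.*

*Proof.* From $w=-B(u-u^*)=\alpha^{-1}\mathcal T^*\eta$ and $\nabla\Phi(\xi^*)=0$ we obtain

$$
G(u)(N(u)-u^*)=P(z^*+w)-P(z^*)-\chi_uw,
$$

$$
\Phi(\xi(u))-\Phi(\xi^*)-\tfrac12(H_u\eta,\eta)_Y=\alpha\int_X\big[\Pi(z^*+w)-\Pi(z^*)-P(z^*)w-\tfrac12\chi_uw^2\big].
$$

The slopes of $P$ lie in $[0,1]$. So the first right-hand side is bounded in modulus by $|w|$, and the integrand by $w^2/2$. Where $0<|w|<g$, the function $P$ is affine between $z^*$ and $z^*+w$ with slope $\chi_u$, and both expressions vanish. Together with Lemma 2.1, this proves the estimates.

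Now let $\mathcal T$ be compact and $t=\|\eta\|_Y>0$. The function $v=w/t$ lies in a fixed compact subset of $U$, and

$$
|\{|w|\ge g\}|\le|\{g\le\sqrt t\}|+t\|v\|^2.
$$

The right-hand side tends to zero with $t$, uniformly in $v$. Compact subsets of $L^2(X)$ are uniformly square integrable. Therefore $R(u)/t=\|v1_{\{|w|\ge g\}}\|\to0$. ∎

**Theorem 2.3.** *Let $y_d\in Y$ and $u_a\le u_b$ in $U$.*

*(a) For every $u_0\in U$, the errors of (2.2) are bounded by a geometrically decreasing sequence.*

*(b) If $\mathcal T$ is compact, then (2.1) converges superlinearly for all $u_0$ sufficiently close to $u^*$. Moreover, for every $u_0\in U$, method (2.2) eventually takes full steps and converges superlinearly.*

*Proof.* The treatment of the line search follows [18].

(a) By (2.4) and the Lipschitz continuity of $\nabla\Phi$, condition (2.3) holds for $t\le 3/(2+2b)$. Thus $t_k\ge \underline t:=3/(4+4b)$. Furthermore,

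$$
-(\nabla\Phi(\xi_k),p_k)_Y\ge\frac{\|\nabla\Phi(\xi_k)\|_Y^2}{1+b}\ge\frac{2(\Phi(\xi_k)-\Phi(\xi^*))}{1+b}.
$$

Hence $\Phi(\xi_k)-\Phi(\xi^*)$ decays geometrically, and so does $\eta_k=\xi_k-\xi^*$. Lemma 2.2 gives

$$
\|u_{k+1}-u^*\|\le(1-\underline t)\|u_k-u^*\|+C\|\eta_k\|_Y,
$$

which proves (a).

(b) Lemma 2.2 yields $\|N(u)-u^*\|=o(\|u-u^*\|)$, which is the local assertion. Along (2.2), it also yields $\eta_k+p_k=-\mathcal T(N(u_k)-u^*)=o(\|\eta_k\|_Y)$. Consequently,

$$
\begin{aligned}
\Phi(\xi_k+p_k)-\Phi(\xi_k)&\le\tfrac{1+b}2\|\eta_k+p_k\|_Y^2-\tfrac12(H_{u_k}\eta_k,\eta_k)_Y+o(\|\eta_k\|_Y^2)\\
&=-\tfrac12(H_{u_k}p_k,p_k)_Y+o(\|p_k\|_Y^2).
\end{aligned}
$$

By (2.4), the step $t=1$ satisfies (2.3) for all large $k$. ∎

### 2.2. Failure of superlinear convergence

Put $r_n(t)=\operatorname{sign}\sin(nt)$. The next assumption distinguishes oscillations in space from oscillations in time.

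**Assumption 2.4.** *There are $\beta_0>0$ and $X_0\subset X$ with $|X_0|>0$ such that, for every $E\subset X_0$:*

*(A1) $\mathcal T(\psi_n1_E)\to0$ in $Y$ whenever $\psi_n\rightharpoonup^*0$ in $L^\infty(\omega)$.*

*(A2) $\liminf_{n\to\infty}\|\mathcal T(r_n1_E)\|_Y^2\ge\beta_0|E|$.*

**Lemma 2.5.** *Under Assumption 2.4 there is $c\in(0,1)$ such that every $E\subset X_0$ of positive measure contains disjoint sets $L$ and $E'$ with*

$$
|E'|\ge c|E|,\qquad -B1_L\ge c\ \text{ on }E'.
$$

*Proof.* Set $\beta=\beta_0/\alpha\le b$ and $\theta=\beta/(8b)$. Since $d\ge2$, the measure on $\omega$ has no atoms. Partition $\omega$ into cells of diameter at most $1/n$, and let $\omega_n$ consist of the fraction $\theta$ of each cell. Then $1_{\omega_n}\rightharpoonup^*\theta$.

Let $F_n$ be the part of $E$ whose space variable lies in $\omega_n$. Then $|F_n|\to\theta|E|$, and (A1) gives

$$
(B1_{F_n},1_{F_n})\to\theta^2(B1_E,1_E)\le\theta^2b|E|.
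$$

Some $F=F_n$ therefore satisfies $|F|\ge\theta|E|/2$ and $(B1_F,1_F)\le\beta|F|/4$.

By (A2), choose $l$ with $(B(r_l1_F),r_l1_F)\ge3\beta|F|/4$. Put $L=F\cap\{r_l=1\}$ and $v=-B1_L$. Polarization gives

$$
\int_{F\setminus L}v=\tfrac14\big[(B(r_l1_F),r_l1_F)-(B1_F,1_F)\big]\ge\tfrac\beta8|F|.
$$

For $E'=(F\setminus L)\cap\{v\ge\beta/16\}$ it follows that

$$
\tfrac\beta{16}|F|\le\int_{E'}v\le b|F|^{1/2}|E'|^{1/2}.
$$

The assertion holds with $c=\min\{\frac{\beta}{16},\frac\theta2(\frac{\beta}{16b})^2\}$. ∎

Repeated use of Lemma 2.5 gives disjoint sets $L_j$ with $-B1_{L_k}\ge c$ on $L_j$ for $k<j$. We also need pointwise bounds for $k\ge j$, although $B$ is only known to be bounded on $L^2$. We obtain them by modifying the indicator functions through a fixed point argument.

**Lemma 2.6.** *Let Assumption 2.4 hold, and let $c$ be as in Lemma 2.5. There are constants $M\ge4$, $c_1>0$ and functions $0\le\phi_j\le1$, $j\ge0$, such that the sets $A_j=\{\phi_j>0\}$ are pairwise disjoint and*

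$$
-B\phi_k\ge c/4\ \text{ on }A_j\quad(k<j),\qquad |B\phi_i|\le M^{i-j+1}\ \text{ on }A_j\quad(i\ge j), \tag{2.5}
$$

$$
\|\phi_{k+1}\|\ge c_1\sup_{j\ge k}\|\phi_j\|>0\quad(k\ge0). \tag{2.6}
$$

*Proof.* The sets in Lemma 2.5 satisfy $b^2|L|\ge c^3|E|$. Thus $|L|^{1/2}\ge\vartheta|E|^{1/2}$ with $\vartheta=c^{3/2}/b\le1$. Put

$$
\epsilon=\vartheta/16,\qquad \Lambda=4+16b/c,\qquad M=\Lambda+b/\epsilon.
$$

We proceed in three steps.

(i) *A contraction.* The sequences $\phi=(\phi_j)_{j\ge0}$ in $U$ with $0\le\phi_j\le1$ form a complete metric space with distance $\sup_j\Lambda^{-j}\|\phi_j-\phi_j'\|$. Given sets $L_j$, define a self-map of this space by

$$
\Psi(\phi)_j=1_{L_j}\Big(1-\frac4c\sum_{k<j}\big(\tfrac c2+B\phi_k\big)^+-\sum_{i\ge j}M^{j-i-1}|B\phi_i|\Big)^+.
$$

Its Lipschitz constant is at most

$$
\frac{4b}{c(\Lambda-1)}+\frac b{M-\Lambda}\le\frac14+\epsilon\le\frac12.
$$

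Its fixed point satisfies (2.5), because each subtracted term is smaller than one wherever $\phi_j>0$. It remains to choose disjoint sets $L_j$ for which (2.6) holds.

(ii) *Choice of the sets.* We construct $X_0=E_0\supset E_1\supset\cdots$ of positive measure and $L_j\subset E_j\setminus E_{j+1}$. Let $\phi^n$ be the fixed point for the sets $(L_0,\dots,L_{n-1},\emptyset,\emptyset,\dots)$. The induction hypothesis, which is empty for $n=0$, is

$$
-B\phi_k^n\ge\tfrac c2(1+2^{k-n})\ \text{ on }E_n\qquad(k<n). \tag{2.7}
$$

Apply Lemma 2.5 to $E_n$ to obtain $L_n$ and $E'$. Let $\tilde\phi$ be the sequence $\phi^n$ with its vanishing $n$th entry replaced by $1_{L_n}$. For the map $\Psi$ belonging to $(L_0,\dots,L_n,\emptyset,\dots)$ we have

$$
|\Psi(\tilde\phi)_j-\tilde\phi_j|\le M^{j-n-1}|B1_{L_n}|\qquad(j\le n).
$$

For $j<n$ this holds because only the term $i=n$ has changed. For $j=n$ it holds because the first sum vanishes on $L_n$ by (2.7). The entries with $j>n$ are zero.

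Since $M\ge\Lambda$ and $b/M\le\epsilon$, the distance from $\tilde\phi$ to $\Psi(\tilde\phi)$ is at most $\epsilon\Lambda^{-n}|E_n|^{1/2}$. The contraction estimate gives

$$
\|\phi_j^{n+1}-\tilde\phi_j\|\le2\epsilon\Lambda^{j-n}|E_n|^{1/2}\qquad(j\le n). \tag{2.8}
$$

Define

$$
E_{n+1}=E'\cap\bigcap_{k\le n}\big\{|B(\phi_k^{n+1}-\tilde\phi_k)|\le\tfrac c4\,2^{k-n}\big\}.
$$

On $E'$ we have $-B\tilde\phi_k\ge\frac c2(1+2^{k-n})$ for all $k\le n$. Hence (2.7) holds for $n+1$. By Chebyshev's inequality, (2.8) and $\Lambda\ge4$,

$$
|E'\setminus E_{n+1}|\le\frac{64b^2\epsilon^2}{c^2}\sum_{l\ge0}\Big(\frac4{\Lambda^2}\Big)^l|E_n|\le\frac c3|E_n|.
$$

Thus $|E_{n+1}|\ge\frac c2|E_n|$, and the induction continues.

(iii) *Passage to the limit.* By (2.8), each $\phi_j^n$ converges in $U$ to some $\phi_j$, and

$$
\|\phi_j-1_{L_j}\|\le2\epsilon\sum_{n\ge j}\Lambda^{j-n}|E_j|^{1/2}\le\tfrac\vartheta6|E_j|^{1/2}.
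$$

The series in $\Psi$ has a summable majorant in $U$, so $\phi$ is the fixed point for the full sequence $(L_j)$. In particular, $A_j\subset L_j$ and (2.5) holds. Finally,

$$
\tfrac\vartheta2|E_j|^{1/2}\le\|\phi_j\|\le|E_j|^{1/2},
$$

which gives (2.6) with $c_1=\frac\vartheta2\sqrt{c/2}$. ∎

**Theorem 2.7.** *Let Assumption 2.4 hold, and fix $\alpha>0$ and $\bar y\in Y$. There are $y_d\in Y$, bounds $u_a\le u_b$, a constant $c_0>0$ and admissible controls $u_k$ with $\|u_k-u^*\|_{L^\infty}\to0$ such that*

$$
u_{k+1}=N(u_k),\qquad \|u_{k+1}-u^*\|\ge c_0\|u_k-u^*\|>0\qquad(k\ge0).
$$

*The line search (2.3) accepts each of these steps with $t_k=1$. The bounds can be chosen in either of two ways:*

*(a) in $L^\infty(X)$, with $u_a<u_b$ outside a set of arbitrarily small measure;*

*(b) in $U$, with $u_a<u_b$ almost everywhere.*

*Proof.* Take the functions from Lemma 2.6 and let $0<\delta\le c/(32M)$. Set

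$$
e_k=\sum_{j\ge k}\delta^j\phi_j,\qquad w_k=-Be_k,\qquad \bar w=\sum_{j\ge0}\delta^j|B\phi_j|\in U.
$$

On $A_j$, (2.5) gives $\sum_{i\ge j}\delta^i|B\phi_i|\le2M\delta^j\le\frac c{16}\delta^{j-1}$. Therefore, on $A_j$,

$$
w_k\ge\tfrac{3c}{16}\delta^k\quad(k<j),\qquad w_k\le\tfrac c{16}\delta^{j-1}\quad(k\ge j). \tag{2.9}
$$

Define the bounds on $A_j$ by

$$
u_a=\tfrac c8\delta^{j-1},\qquad u_b=u_a+\delta^j\phi_j\le\tfrac{5c}{32}\delta^{j-1}.
$$

Outside $\bigcup_jA_j$, set

$$
\text{(a)}\quad u_a=K,\quad u_b=K+1_{\{\bar w<K\}},\qquad\text{or}\qquad\text{(b)}\quad u_a=\bar w+1,\quad u_b=\bar w+2.
$$

In (a), choose $K>0$ such that all the sets $\{w_k=K\}$ are null. This excludes only countably many values. The bounds then coincide only within $\{\bar w\ge K\}$, whose measure tends to zero as $K\to\infty$.

Let $y_d=S(u_a)$. Then $z(u_a)=0<u_a$, so $u^*=u_a$. The controls $u_k=u_a+e_k$ are admissible, with $\|e_k\|_{L^\infty}\le\delta^k$ and $z(u_k)=w_k$.

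By (2.9), we have $w_k>u_b$ on $A_j$ for $j>k$, and $w_k<u_a$ on $A_j$ for $j\le k$. Outside these sets, $w_k\notin[u_a,u_b]$ and $P(w_k)=u_a$. Thus $\chi_{u_k}=0$, and Lemma 2.1 gives

$$
N(u_k)=P(w_k)=u_a+e_{k+1}=u_{k+1}.
$$

By (2.6),

$$
\|e_{k+1}\|\ge\delta^{k+1}\|\phi_{k+1}\|\ge\tfrac12c_1\delta\|e_k\|>0.
$$

It remains to check the line search. By (2.9), $0\le e_{k+1}\le(8\delta/c)|w_k|$. For $\eta_k=\xi_k-\xi^*=-\mathcal Te_k$ this implies $\|\eta_{k+1}\|_Y\le\delta'\|\eta_k\|_Y$, where $\delta'=8b\delta/c$. Since $H_{u_k}=\mathrm{id}$ and $p_k=\eta_{k+1}-\eta_k$,

$$
\Phi(\xi_{k+1})-\Phi(\xi_k)-\tfrac14(\nabla\Phi(\xi_k),p_k)_Y\le\Big(\tfrac{1+b}2\delta'^2-\tfrac12+\tfrac14(1+\delta')^2\Big)\|\eta_k\|_Y^2.
$$

For sufficiently small $\delta$, this is negative for all $k$. ∎

## 3. The dynamical Lamé system

We now construct $\mathcal T$ and decide when it is compact. In this section $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega;\mathbb C^d)$, and $c,C>0$ are generic constants.

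### 3.1. Laplace transform and attenuation

By Bernstein's theorem, $\kappa(t)=\int e^{-\tau t}\,\mathsf r(d\tau)$ for a nonnegative measure $\mathsf r$ on $[0,\infty)$. It satisfies

$$
\int\frac{\mathsf r(d\tau)}{1+\tau}<\infty,\qquad -\kappa'(0+)=\int\tau\,\mathsf r(d\tau)\in[0,\infty].
$$

Let $\mathcal L=-\operatorname{div}\sigma$. For $f=y_0=y_1=0$, the Laplace transform of (1.2) is $m(\zeta^2+\mathcal L)\hat y=\mathcal B\hat u$, where

$$
m(s)=1+\rho s+\int\frac s{s+\tau}\,\mathsf r(d\tau),\qquad \zeta(s)=\frac s{\sqrt{m(s)}}.
$$

The quantity $\operatorname{Re}\zeta$ measures attenuation. Its behavior is classical [7, 15]; we prove the facts that we need.

**Lemma 3.1.** *For $\operatorname{Re}s>0$, the functions $m$ and $\zeta$ are holomorphic, with $\operatorname{Re}m\ge1$ and $\operatorname{Re}\zeta>0$. There is $a_0>0$ such that $\operatorname{Re}\zeta\ge a_0$ for $\operatorname{Re}s\ge1$.*

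*(a) If (D) holds, then $\operatorname{Re}\zeta(1+i\nu)\to\infty$ as $|\nu|\to\infty$.*

*(b) If $\rho=0$ and $m_\infty=1+\mathsf r([0,\infty))$ is finite, then*

$$
\Big|\zeta(s)-\frac s{\sqrt{m_\infty}}\Big|\le\frac{|s|}2\int\frac\tau{|s+\tau|}\,\mathsf r(d\tau). \tag{3.1}
$$

*If (D) fails, then (b) applies, and the right-hand side is at most $|\kappa'(0+)|/2$.*

*Proof.* Write $s=\gamma+i\nu$. By conjugation we may assume $\nu\ge0$. The identity $s/(s+\tau)=(|s|^2+s\tau)/|s+\tau|^2$ gives $\operatorname{Re}m\ge1$ and

$$
\operatorname{Im}m=\frac{\nu J}{|s|^2},\qquad J=|s|^2\Big(\rho+\int\frac{\tau}{|s+\tau|^2}\,\mathsf r(d\tau)\Big).
$$

With $\varphi=\arg m\in[0,\pi/2)$, we obtain

$$
\operatorname{Re}\zeta=\frac{\gamma\cos(\varphi/2)+\nu\sin(\varphi/2)}{|m|^{1/2}}\ge\frac\gamma{2|m|^{1/2}}+\frac{\nu^2J}{2|s|^2|m|^{3/2}}>0.
$$

Let $\gamma\ge1$. Since $|s+\tau|\ge\max\{|s|,1+\tau\}$, we have $J\le C|s|^2$. The Cauchy–Schwarz inequality gives

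$$
|m|\le1+\mathsf r([0,1])+\rho|s|+J^{1/2}\Big(\int_{\tau>1}\frac{\mathsf r(d\tau)}\tau\Big)^{1/2}\le C(1+J)^{1/2}.
$$

If $\nu\le\gamma$ or $J\le1$, the first term in the lower bound for $\operatorname{Re}\zeta$ is at least $c(1+J)^{1/4}$. Otherwise the second term is. Hence $\operatorname{Re}\zeta\ge c(1+J)^{1/4}$, which yields $a_0$. Under (D), Fatou's lemma and $J\ge\rho\nu^2$ show that $J\to\infty$ as $\nu\to\infty$. This proves (a).

For (b), use $m_\infty-m=\int\tau(s+\tau)^{-1}\mathsf r(d\tau)$ and the fact that $z\mapsto z^{-1/2}$ has Lipschitz constant $1/2$ on $\{\operatorname{Re}z\ge1\}$. If (D) fails, then $\rho=0$ and $\int\tau\,\mathsf r(d\tau)<\infty$, so $\mathsf r$ is finite. The final bound follows from $|s+\tau|\ge|s|$. ∎

Controls are extended by zero for $t>T$.

**Lemma 3.2.** *Let $K(s):L^2(\omega;\mathbb C^d)\to L^2(\Omega;\mathbb C^d)$, $\operatorname{Re}s>0$, be a holomorphic family of compact operators. Suppose that it is uniformly bounded for $\operatorname{Re}s\ge1$ and that $K(\bar s)\bar v=\overline{K(s)v}$. Then $\hat y=K\hat u$ and $\mathcal Tu=y|_Q$ define an operator $\mathcal T\in\mathcal L(U,Y)$ which satisfies (A1) for every $E\subset X$. For all $\gamma\ge1$,*

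$$
\|\mathcal Tu\|_{L^2(Q)}^2\ge\frac1{2\pi}\int_{\mathbb R}\|(K\hat u)(\gamma+i\nu)\|^2d\nu-Ce^{-2(\gamma-1)T}\|u\|_U^2, \tag{3.2}
$$

*with $C$ independent of $\gamma$. If $\|K(1+i\nu)\|\to0$ as $|\nu|\to\infty$, then $\mathcal T$ is compact.*

*Proof.* By the Paley–Wiener and Plancherel theorems in Hilbert spaces [2, Section 1.8], $K\hat u$ is the Laplace transform of a unique real function $y$ on $(0,\infty)$, and

$$
\int_0^\infty e^{-2\gamma t}\|y(t)\|^2dt=\frac1{2\pi}\int_{\mathbb R}\|(K\hat u)(\gamma+i\nu)\|^2d\nu\qquad(\gamma\ge1). \tag{3.3}
$$

For $\gamma=1$ this is at most $C\|u\|_U^2$. Hence $\mathcal T$ is bounded, and for general $\gamma$ the part $t>T$ of the left integral is at most $Ce^{-2(\gamma-1)T}\|u\|_U^2$. This proves (3.2).

Now take $\gamma=1$ and let $u_n\rightharpoonup0$ in $U$. For each $s$, we have $\hat u_n(s)\rightharpoonup0$, with norms bounded uniformly in $n$ and $\nu$. Thus $K(s)\hat u_n(s)\to0$, and the part of the right integral in (3.3) over any bounded interval tends to zero.

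The remaining part is uniformly small if $\|K(1+i\nu)\|\to0$, which proves compactness. It is also uniformly small for $u_n=\psi_n1_E$, because then $|\hat u_n|\le C|\widehat{1_E}|$. This proves (A1). ∎

Below, $K(s)$ is the solution operator of the transformed boundary value problem. Suppose that $u$ is a finite sum of products of functions in $C_c^\infty(I)$ with smooth functions of $x$. The Lax–Milgram bounds for the transformed problems are polynomial in $|s|$, so $\hat y$ decays rapidly in $H^1(\Omega)^d$. Hence $y$ is a variational solution of (1.2) with $f=y_0=y_1=0$, and it is smooth in time. Such controls are dense in $U$, so $\mathcal T$ is the continuous extension of the usual solution map. In the cases treated in [11], it therefore agrees with the operator used there.

### 3.2. Distributed sources and the inhomogeneous Neumann problem

**Lemma 3.3.** *For the control actions (1.3) and (1.4), the operator $\mathcal T$ is compact.*

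*Proof.* Let $\mathcal W=H_0^1(\Omega;\mathbb C^d)$ for (1.3), and $\mathcal W=H^1(\Omega;\mathbb C^d)$ for (1.4). Define $y=K(s)v\in\mathcal W$ by

$$
\zeta^2(y,\phi)+\int_\Omega\sigma(y):\nabla\bar\phi=\frac1m\int_\omega v\cdot\bar\phi\qquad(\phi\in\mathcal W).
$$

As in [3], multiply by $\bar\zeta$. For $\phi=y$, the real part of the left-hand side becomes

$$
\operatorname{Re}\zeta\,\Big(|\zeta|^2\|y\|^2+\int_\Omega\sigma(y):\nabla\bar y\Big).
$$

By Korn's inequality, $K(s)$ is well defined and holomorphic. It is compact because it maps into $H^1$.

For $\operatorname{Re}s\ge1$, the last expression is at least $c\|y\|_\zeta^2$, where $\|y\|_\zeta^2=|\zeta|^2\|y\|^2+\|y\|_{H^1}^2$. For both choices of $\omega$,

$$
\|y\|_{L^2(\omega)}^2\le C\|y\|\|y\|_{H^1}\le C|\zeta|^{-1}\|y\|_\zeta^2.
$$

It follows that $\|y\|_\zeta\le C|\zeta|^{1/2}|m|^{-1}\|v\|_{L^2(\omega)}$. Hence $\|K(s)\|\le C|\zeta|^{-1/2}|m|^{-1}\le C|s|^{-1/2}$, and Lemma 3.2 applies. ∎

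### 3.3. The inhomogeneous Dirichlet problem

Write $\Gamma=\partial\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2(\Gamma)$-norm. Let $v=V|_\Gamma$ with $V\in C^\infty(\mathbb R^d;\mathbb C^d)$. For $\operatorname{Re}\zeta>0$, denote by $D_\zeta v$ the unique solution $y\in V+H_0^1$ of $(\zeta^2+\mathcal L)y=0$.

**Lemma 3.4.** *Let $a=\operatorname{Re}\zeta\ge a_0$. With $C$ independent of $\zeta$ and $V$,*

$$
\|D_\zeta v\|^2\le Ca^{-1}\|v\|_\Gamma^2, \tag{3.4}
$$

$$
\|v\|_\Gamma^2\le Ca\|D_\zeta v\|^2+Ca^2|\zeta|^{-2}\|V\|_{C^1(\bar\Omega)}^2\qquad\text{if }|\zeta|\ge2a. \tag{3.5}
$$

*The maps $D_\zeta$, $\operatorname{Re}\zeta>0$, extend to a holomorphic family of compact operators from $L^2(\Gamma;\mathbb C^d)$ to $L^2(\Omega;\mathbb C^d)$.*

*Proof.* In steps (i)–(iii), assume that $\Omega$ is smooth. Let $h$ be a smooth real vector field with $h\cdot\mathbf n\ge h_0>0$ on $\Gamma$. The constants will depend on the domain only through $h_0$ and upper bounds for $\|h\|_{C^1(\bar\Omega)}$ and $|\Gamma|$.

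(i) *A Rellich inequality.* For complex matrices put

$$
W(F,F')=\mu F:\overline{F'}+(\lambda+\mu)\operatorname{tr}F\,\overline{\operatorname{tr}F'}.
$$

Since $\mathcal L=-\mu\Delta-(\lambda+\mu)\nabla\operatorname{div}$, Green's formula reads

$$
(\mathcal Ly,\phi)=\int_\Omega W(\nabla y,\nabla\phi)-\int_\Gamma W(\nabla y,\phi\otimes\mathbf n). \tag{3.6}
$$

Let $y\in H^2$ satisfy $(\zeta^2+\mathcal L)y=g$ and $y=V$ on $\Gamma$. Set $y_h=(\nabla y)h$ and $\ell=\partial_{\mathbf n}(y-V)$. Taking $\phi=y_h$ and applying the divergence theorem gives

$$
2\operatorname{Re}(\mathcal Ly,y_h)=\int_\Gamma\big[(h\cdot\mathbf n)W(\nabla y,\nabla y)-2\operatorname{Re}W(\nabla y,y_h\otimes\mathbf n)\big]+O(\|\nabla y\|^2).
$$

On $\Gamma$ we have $\nabla y=\ell\otimes\mathbf n+\nabla V$. The boundary integrand is therefore

$$
-(h\cdot\mathbf n)W(\ell\otimes\mathbf n,\ell\otimes\mathbf n)+O(|\ell||\nabla V|+|\nabla V|^2)\le-c|\ell|^2+C|\nabla V|^2.
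$$

Next, $2\operatorname{Re}(y\cdot\overline{y_h})=h\cdot\nabla|y|^2$ and $|\operatorname{Im}\zeta^2|\le2a|\zeta|$. Thus

$$
2\operatorname{Re}\big[\zeta^2(y,y_h)\big]=\operatorname{Re}(\zeta^2)\int_\Gamma(h\cdot\mathbf n)|V|^2+O\big(|\zeta|^2\|y\|^2+a|\zeta|\|y\|\|\nabla y\|\big).
$$

Put $\mathcal E(y)=|\zeta|^2\|y\|^2+\|\nabla y\|^2$. Adding the two identities and using $a\ge a_0$, we obtain

$$
c\|\ell\|_\Gamma^2-\operatorname{Re}(\zeta^2)\int_\Gamma(h\cdot\mathbf n)|V|^2\le C\big(\|g\|\|\nabla y\|+a\,\mathcal E(y)+\|\nabla V\|_\Gamma^2\big). \tag{3.7}
$$

(ii) *The upper bound.* Let $y=D_\zeta v$, and let $p\in H_0^1$ solve $(\bar\zeta^2+\mathcal L)p=y$. Both functions belong to $H^2$ by elliptic regularity. Test the equation for $p$ with $p$, multiply by $\zeta$, and take real parts. This gives $a\,\mathcal E(p)\le C|\zeta|\|y\|\|p\|$, and hence $\mathcal E(p)\le Ca^{-2}\|y\|^2$.

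Applied to $p$, with $\bar\zeta$ and zero boundary values, (3.7) yields $\|\partial_{\mathbf n}p\|_\Gamma^2\le Ca^{-1}\|y\|^2$. By (3.6) and the equation for $y$,

$$
\|y\|^2=-\int_\Gamma W(\nabla p,v\otimes\mathbf n)\le Ca^{-1/2}\|y\|\|v\|_\Gamma.
$$

This proves (3.4).

(iii) *The lower bound.* For $y=D_\zeta v$, formula (3.6) with $\phi=y$ gives

$$
\mathcal E(y)\le C|\zeta|^2\|y\|^2+C(\|\ell\|_\Gamma+\|\nabla V\|_\Gamma)\|v\|_\Gamma.
$$

If $|\zeta|\ge2a$, then $-\operatorname{Re}\zeta^2=|\zeta|^2-2a^2\ge|\zeta|^2/2$. Insert both estimates into (3.7) with $g=0$, and absorb $\|\ell\|_\Gamma$ by Young's inequality. The result is

$$
|\zeta|^2\|v\|_\Gamma^2\le Ca|\zeta|^2\|y\|^2+Ca^2\big(\|v\|_\Gamma^2+\|\nabla V\|_\Gamma^2\big),
$$

which implies (3.5).

(iv) *Lipschitz domains.* By [17, Theorem 1.12], there are smooth domains $\Omega_j\subset\Omega$ with the following properties:

- Every compact subset of $\Omega$ lies in $\Omega_j$ for large $j$.
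- $\int_{\partial\Omega_j}F\to\int_\Gamma F$ for every $F\in C(\bar\Omega)$.
- A single smooth field $h$ satisfies $h\cdot\mathbf n\ge h_0>0$ on all $\partial\Omega_j$.

The solutions $y_j$ on $\Omega_j$ with boundary values $V$ thus satisfy (3.4) and (3.5) with uniform constants. Extended by zero, $y_j-V$ is the Galerkin approximation of $D_\zeta v-V$ in $H_0^1(\Omega_j)$. It converges in $H_0^1(\Omega)$ by Céa's lemma. Both estimates pass to the limit.

(v) *Extension and compactness.* Let $\mathcal L_0$ be the Dirichlet realization of $\mathcal L$. For real $\zeta'\ge a_0$ and $\operatorname{Re}\zeta>0$,

$$
D_\zeta=D_{\zeta'}+(\zeta'^2-\zeta^2)(\zeta^2+\mathcal L_0)^{-1}D_{\zeta'}.
$$

Smooth traces are dense in $L^2(\Gamma)$. With (3.4), this identity gives the extension and its holomorphy. The second summand is compact, and $\|D_{\zeta'}\|\to0$ as $\zeta'\to\infty$. Hence $D_\zeta$ is compact. ∎

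By Lemmas 3.1 and 3.4, the family $K(s)=D_{\zeta(s)}$ satisfies the hypotheses of Lemma 3.2. It defines $\mathcal T$ for Dirichlet control.

**Theorem 3.5.** *Consider the control action (1.5). If (D) holds, then $\mathcal T$ is compact. If (D) fails, then Assumption 2.4 holds with $X_0=(0,T/2)\times\Gamma\times\{1,\dots,d\}$.*

*Proof.* Under (D), Lemma 3.1(a) and (3.4) give $\|K(1+i\nu)\|\to0$. Compactness follows from Lemma 3.2.

Suppose that (D) fails. Lemma 3.2 gives (A1), so it remains to prove (A2). By Lemma 3.1(b), $\operatorname{Re}\zeta(\gamma+i\nu)\le C\gamma$ for $\gamma\ge1$, and $|\zeta(\gamma+i\nu)|\to\infty$ as $|\nu|\to\infty$. Let $\mathcal V$ be a finite-dimensional space of smooth traces. By (3.5), there is $\nu_0=\nu_0(\mathcal V,\gamma)$ such that

$$
\|K(\gamma+i\nu)v\|^2\ge c_2\gamma^{-1}\|v\|_\Gamma^2\qquad(v\in\mathcal V,\ |\nu|\ge\nu_0).
$$

The constant $c_2>0$ is independent of $\mathcal V$ and $\gamma$.

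Let $u\in U$ take values in $\mathcal V$ and vanish for $t>T/2$. Put $u_n=r_nu$. Since $r_n\rightharpoonup^*0$ and $\mathcal V$ is finite-dimensional, $\hat u_n(\gamma+i\nu)\to0$ pointwise and boundedly. The interval $|\nu|\le\nu_0$ therefore contributes nothing in the limit to

$$
\frac1{2\pi}\int_{\mathbb R}\|\hat u_n(\gamma+i\nu)\|_\Gamma^2d\nu=\int_0^{T/2}e^{-2\gamma t}\|u(t)\|_\Gamma^2dt\ge e^{-\gamma T}\|u\|_U^2.
$$

Now (3.2) yields

$$
\liminf_{n\to\infty}\|\mathcal T(r_nu)\|_{L^2(Q)}^2\ge\big(c_2\gamma^{-1}e^{-\gamma T}-Ce^{-2(\gamma-1)T}\big)\|u\|_U^2.
$$

Fix $\gamma$ so large that the bracket is positive. This choice does not depend on $\mathcal V$. The maps $u\mapsto\mathcal T(r_nu)$ are uniformly bounded, so the estimate extends by density to all $u\in L^2(X_0)$. Taking $u=1_E$ gives (A2). ∎

## 4. Optimal control problems and convergence analysis

Throughout this section, $\Omega,\lambda,\mu,\rho,\kappa$ are as in Section 1. The values $T>0$, $\alpha>0$ and $\bar y\in Y$ are arbitrary but fixed.

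### 4.1. Distributed and Neumann boundary control

**Theorem 4.1.** *Consider (1.1) with (1.3) or (1.4). For all $y_d\in Y$ and all $u_a\le u_b$ in $U$, method (2.1) converges locally superlinearly, and method (2.2) converges superlinearly from every starting point.*

*Proof.* Combine Lemma 3.3 with Theorem 2.3. ∎

### 4.2. Dirichlet boundary control

We can now state the main result.

**Theorem 4.2.** *For problem (1.1) with Dirichlet control (1.5), the following statements are equivalent.*

*(i) $\rho>0$ or $\kappa'(0+)=-\infty$.*

*(ii) The operator $\mathcal T:U\to Y$ is compact.*

*(iii) For all $y_d\in Y$ and all $u_a\le u_b$ in $U$, method (2.1) converges locally superlinearly, and method (2.2) converges superlinearly from every starting point.*

*(iv) For all $y_d\in Y$ and all bounded $u_a\le u_b$, at least one of the two methods satisfies $\|u_k-u^*\|_U^{1/k}\to0$ for all admissible $u_0$ sufficiently close to $u^*$ in $L^\infty$.*

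*If (i) fails, there are $y_d\in Y$, bounded $u_a\le u_b$ and $c_0>0$ with the following property. Every $L^\infty$-neighborhood of $u^*$ contains an admissible starting point from which both methods generate the same convergent sequence, and*

$$
\|u_{k+1}-u^*\|_U\ge c_0\|u_k-u^*\|_U>0\qquad\text{for all }k.
$$

*Proof.* Theorem 3.5 gives (i)⇒(ii), and Theorem 2.3 gives (ii)⇒(iii). The implication (iii)⇒(iv) is immediate.

If (i) fails, then Assumption 2.4 holds by Theorem 3.5. Take the sequence from Theorem 2.7(a). Each of its tails is a sequence of iterates of both methods, and it converges to $u^*$ in $L^\infty$. This proves the last assertion. Since $\liminf_k\|u_k-u^*\|_U^{1/k}\ge c_0$ along each tail, (iv) fails. ∎

**Remark 4.3.** Let $\rho=0$, $\epsilon>0$ and $0<\theta<1$. Condition (i) holds for fractional Kelvin–Voigt damping $\kappa(t)=\epsilon t^{-\theta}$ and for the bounded kernel $\kappa(t)=\epsilon\exp(-t^\theta)$. It fails for the undamped system and for finite sums of decaying exponentials with positive coefficients. In those cases method (2.2) still converges at a geometric rate by Theorem 2.3(a), and Theorem 4.2 shows that no faster type of convergence holds for all data.

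Finally, we show that (D) is strictly weaker than the smoothing assumption of [11, 12] would require.

**Proposition 4.4.** *For Dirichlet control with $\rho=0$ and $\kappa(t)=\int_1^\infty e^{-\tau t}\tau^{-2}d\tau$, condition (D) holds, but (1.6) fails.*

*Proof.* We have $-\kappa'(0+)=\int_1^\infty\tau^{-1}d\tau=\infty$. Since $|s+\tau|\ge\max\{|s|,\tau\}$, estimate (3.1) gives

$$
|\zeta(s)-s/\sqrt2|\le\tfrac12(1+\log|s|)\qquad(\operatorname{Re}s\ge1).
$$

Let $v$ be a constant unit vector. For small $\epsilon>0$, put $u_\epsilon=1_{(0,\epsilon)}(t)\,v$ and $\gamma=\log(1/\epsilon)$. For $s=\gamma+i\nu$ with $1\le\epsilon\nu\le2$, we have $\operatorname{Re}\zeta\le C\gamma$ and $|\zeta|\ge c/\epsilon$. Thus (3.5) gives $\|D_\zeta v\|^2\ge c/\gamma$. On the same interval,

$$
\hat u_\epsilon(s)=\frac{1-e^{-\epsilon s}}s\,v,\qquad \Big|\frac{1-e^{-\epsilon s}}s\Big|\ge c\epsilon.
$$

By (3.2), for small $\epsilon$,

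$$
\|\mathcal Tu_\epsilon\|_Y^2\ge\frac{c\epsilon}{\gamma}-C\epsilon^{1+2T}\ge\frac{c\epsilon}{2\log(1/\epsilon)}.
$$

If (1.6) held, Hölder's inequality would give

$$
\|\mathcal Tu_\epsilon\|_Y^2=(\mathcal T^*\mathcal Tu_\epsilon,u_\epsilon)_U\le C\|u_\epsilon\|_{L^2}\|u_\epsilon\|_{L^{r'}}\le C\epsilon^{3/2-1/r}.
$$

Since $3/2-1/r>1$, the two estimates contradict each other as $\epsilon\to0$. ∎
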